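# The Price of Variance Reduction in Zeroth-Order Hard-Thresholding: A Cube-Root Law in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) hard-thresholding solves $\ell_0$ constrained problems from function values, and Yuan, de Vazelhes, Gu and Xiong have combined it with variance reduction. With gradients, variance reduction makes the number $n$ of components and the condition number $\kappa$ enter the cost as a sum rather than a product. We ask whether this survives when each full pass over the components sees only a few directional derivatives. We assume restricted strong convexity, restricted smoothness and a $k$-sparse stationary point in a large dimension $d$. For general components the separation fails, and the query complexity is $\tilde\Theta(nk\kappa^2)$. For quadratic components it is possible, at a price that depends on $d$. When $n\ge\kappa^2$ and $d\ge nk\kappa$, the complexity is
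$$\tilde\Theta\big(\min\{nk\kappa^2,\ (nk\kappa)^{2/3}d^{1/3}\}\big).$$
A polynomial-time hard-thresholding method attains this bound, and the lower bound covers all adaptive randomized algorithms with exact function values. For smaller $d$ we determine the complexity within a factor $\tilde O(k^{1/3})$. It equals $\tilde\Theta(nk)$ once $n\ge\kappa^2d$.

## 1 Introduction

Sparse learning is often posed as the finite-sum problem
$$\min_{\theta\in\mathbb R^d}\ \mathcal F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta)\quad\text{s.t.}\quad\|\theta\|_0\le k.\tag{1}$$
A standard solver follows each gradient step by the hard-thresholding operator $\mathcal H_k$, which keeps the $k$ entries of largest magnitude [1]. Its variance-reduced versions [2, 3] compute a full gradient, the *snapshot*, only once per epoch. As a result, $n$ and the restricted condition number $\kappa$ enter the gradient complexity additively.

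When only values of the $f_i$ are available, two lines of work apply. ZO variance reduction keeps $n$ and $\kappa$ apart but reconstructs whole gradients. The best bound we know, for strongly convex composite problems, is $\tilde O(d(n+\sqrt{n\kappa}))$ [4]. Methods that exploit sparsity [5, 6, 7] avoid the factor $d$ by probing few directions, but they do not use the finite-sum structure. ZO hard-thresholding [8, 9] belongs to this second line.

Yuan et al. [10] joined the two lines by adding SVRG, SAGA and SARAH to ZO hard-thresholding. Their guarantee holds up to an error floor, and it counts gradient estimates rather than function values. This leaves a basic question: *if a snapshot sees only a few directional derivatives, can variance reduction still separate $n$ from $\kappa$?*

We answer it under the restricted convexity and smoothness assumptions of [10] at sparsity level $s$, with a $k$-sparse stationary point. Suppose that, for a large absolute constant $C$,
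$$k,\kappa\ge C,\qquad n\ge\kappa^2,\qquad s\ge Ck\kappa^2\log\kappa,\qquad d\ge Cs\kappa^2\log^2d.\tag{2}$$
Up to logarithmic factors, the number of function values needed is as follows.

| Components | Range | Lower bound | Upper bound |
|---|---|---|---|
| general | $k\ge C\log(n\kappa)$ | $nk\kappa^2$ | same |
| quadratic | $d\ge nk\kappa^4$ | $nk\kappa^2$ | same |
| quadratic | $nk\kappa\le d\le nk\kappa^4$ | $(nk\kappa)^{2/3}d^{1/3}$ | same |
| quadratic | $n/\kappa^2\le d\le nk\kappa$ | $nk+(nk\kappa)^{2/3}d^{1/3}$ | $k^{1/3}(nk\kappa)^{2/3}d^{1/3}$ |
| quadratic | $d\le n/\kappa^2$ | $nk$ | same |

The first three upper bounds are attained in polynomial time. The last two use a search over supports.

The work has three parts.

1. **A second use of variance reduction.** Cheap queries to single components can reduce the number of directions that the expensive snapshot needs. They do so by driving down the gradient norm, which sets the variance of the snapshot.
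2. **An algorithm.** We implement this idea with two nested recursive estimators. On quadratics it beats every method that treats $\mathcal F$ as a single black box, by a factor of up to $\kappa$ in polynomial time and up to $\kappa^2$ with the search over supports, ignoring logarithms.
3. **Lower bounds.** The cube root of $d$ is necessary for quadratics, and no gain beyond logarithms is possible for general components.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors. The letters $C,c$ denote positive absolute constants that may change between occurrences. Our $k$ is the $k^*$ of [10]. We scale the objective so that its convexity constant is 1, and we take $k\le s\le d$.

**Assumption 1 (RSC).** If $\|\theta-\theta'\|_0\le s$, then $\mathcal F(\theta)-\mathcal F(\theta')-\langle\nabla\mathcal F(\theta'),\theta-\theta'\rangle\ge\frac12\|\theta-\theta'\|^2$.

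**Assumption 2 (RSS).** If $\|\theta-\theta'\|_0\le s$, then $\|\nabla f_i(\theta)-\nabla f_i(\theta')\|\le\kappa\|\theta-\theta'\|$ for every $i$.

**Assumption 3 (Sparse stationary point).** There is a $k$-sparse $\theta^*$ with $\|\theta^*\|\le1$ and $\nabla\mathcal F(\theta^*)=0$.

Nothing is assumed about the individual gradients $\nabla f_i(\theta^*)$. Since $\mathcal H_k(x)$ is a nearest $k$-sparse vector to $x$,
$$\|\mathcal H_k(x)-x\|\le\|x-\theta^*\|,\qquad\|\mathcal H_k(x)-\theta^*\|\le2\|x-\theta^*\|.\tag{3}$$

An instance is *quadratic* if each $f_i$ has a constant Hessian $A_i$. We then write $A=\frac1n\sum_iA_i$, so that $\nabla\mathcal F(\theta)=A(\theta-\theta^*)$. Ridge regression has quadratic components. So does regression with corrupted covariates, where $A$ can be indefinite [11].

A *query* returns the exact value $f_i(x)$ for a chosen $i$ and $x\in\mathbb R^d$. An algorithm *solves* a class of instances if, on each of them, its output is within $1/4$ of $\theta^*$ with probability at least $2/3$.

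### 2.1 ZO Estimate

Let $\partial_uf(x)=\big(f(x+\mu u)-f(x-\mu u)\big)/(2\mu)$. With fresh independent uniform $u_a\in\{\pm1\}^d$ and $i_a\in[n]$, define
$$\hat\nabla_m(x)=\frac1m\sum_{a=1}^m\partial_{u_a}\mathcal F(x)\,u_a,\qquad D_q(x,y)=\frac1q\sum_{a=1}^q\big[\partial_{u_a}f_{i_a}(x)-\partial_{u_a}f_{i_a}(y)\big]u_a.\tag{4}$$
The first estimates $\nabla\mathcal F(x)$ and costs $2nm$ queries. The second estimates $\nabla\mathcal F(x)-\nabla\mathcal F(y)$ and costs $4q$ queries. On quadratics the central differences are exact, so $D_q(x,y)$ is unbiased for $A(x-y)$, even when $x-y$ is dense.

### 2.2 Revisit of VR-SZHT

VR-SZHT [10] computes a ZO snapshot, corrects it by component differences, and thresholds after each step. Its stated complexity is $O\big([n+\kappa^3/(\kappa^2+1)]\log(1/\varepsilon)\big)$. The unit in this count is one ZO gradient estimate, whatever its number of directions. The convergence bound also has an additive term involving $\mathbb E_i\|\nabla f_i(\theta^*)\|_\infty^2$, which need not vanish under Assumption 3. We count every function value and require convergence to $\theta^*$ itself.

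## 3 General Analysis with a Gradient Penalty

We treat two cases together:

- *General case:* any instance, with $\lambda=\kappa$ and $\gamma=0$.
- *Quadratic case:* a quadratic instance, with $\lambda\in[1,\kappa]$ and $\gamma=\lambda^{-2}$.

Set
$$\Phi=\mathcal F+\frac\gamma2\|\nabla\mathcal F\|^2,\qquad K=\kappa+\gamma\kappa^2,\qquad\eta=\frac1{256K},\qquad T=\lceil\eta^{-1}\log(128K)\rceil.$$
Call $\tilde\theta$ an *$R$-anchor* if it is $3k(T+1)$-sparse and
$$\|\tilde\theta-\theta^*\|\le R,\qquad\|\nabla\mathcal F(\tilde\theta)\|\le\lambda R.$$
For an $R$-anchor, (3) shows that $\theta^*$ belongs to
$$\mathcal Z=\{\mathcal H_k(\tilde\theta)+v:\ \|v\|_0\le2k,\ \|v\|\le2R\}.$$

**Theorem 1.** Let Assumptions 1–3 hold with $s\ge3k(T+2)$, and let $\tilde\theta$ be an $R$-anchor. Let $\mathcal Z'\subseteq\mathcal Z$ be compact and contain $\theta^*$. Starting from any $\theta_0\in\mathcal Z'$, iterate
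$$z_t\in\arg\min_{z\in\mathcal Z'}\langle G_t,z\rangle,\qquad\theta_{t+1}=\theta_t+\eta(z_t-\theta_t).$$
If the vectors $G_t$ satisfy
$$|\langle G_t-\nabla\Phi(\theta_t),\,z-\theta^*\rangle|\le R^2/32\qquad(z\in\mathcal Z',\ t<T),\tag{5}$$
then $\theta_T$ is an $(R/2)$-anchor.

**Remark 1.** The iteration is the inexact Frank–Wolfe method [12] on a $k$-support norm ball [13]. Restarting around a thresholded point follows [14]. The penalty $\|\nabla\mathcal F\|^2$ is known from consensus optimization [15], where it stabilizes the dynamics. Here it controls the variance of the next snapshot.

**Conflict analysis through variance.** A snapshot with $m$ directions has error about $\|\nabla\mathcal F(\tilde\theta)\|/\sqrt m$ in each coordinate. Progress requires an error of order $R/\sqrt k$. RSS gives only $\|\nabla\mathcal F(\tilde\theta)\|\le\kappa R$, which leads to $m\approx k\kappa^2$. Each direction costs $2n$ queries, so the product of $n$ and $\kappa^2$ appears inside the snapshot.

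**Improvement plan.** At an anchor, $m\approx k\lambda^2$ suffices. To produce the next anchor we must estimate $\nabla\Phi=(I+\gamma A)\nabla\mathcal F$, so we must apply $\gamma A$ to the noisy snapshot. Single components can do this. The noise has norm about $R\sqrt{d/k}$, and the required accuracy costs $\gamma^2\kappa^2d$ queries. The total is $nk\lambda^2+\kappa^2d/\lambda^4$, and balancing the two terms gives the cube root.

## 4 GP-SZHT Algorithm Framework

### 4.1 GP-SZHT

We call the method gradient-penalized stochastic ZO hard-thresholding. Fix an accuracy $\varepsilon\in(0,1)$, a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $M$. Put
$$\ell=\log\frac{4nd\kappa\log_2(4\kappa/\varepsilon)}{\delta},\qquad m=\lceil Mk\lambda^2\ell\rceil,$$
$$q=\Big\lceil M\ell^3\Big(k\kappa^2+\frac{\gamma^2\kappa^2d}{T}\Big)\Big\rceil,\qquad\mu=\frac{\varepsilon}{MT\kappa d^2}.$$
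The notation $\tilde O$ hides powers of $\ell$ and one factor $\log(4\kappa/\varepsilon)$.

**Algorithm 1 (GP-SZHT).** Start with $\tilde\theta=0$ and $R=\kappa$. While $R>\varepsilon/2$, run the following epoch.

1. Set $\theta_0=\mathcal H_k(\tilde\theta)$.
2. Set $g_0=\hat\nabla_m(\tilde\theta)+D_{Tq}(\theta_0,\tilde\theta)$ and $h_0=D_{Tq}(g_0,0)$.
3. For $t=0,\dots,T-1$:
   - $G_t=g_t+\gamma h_t$;
   - $z_t=\mathcal H_k(\tilde\theta)-2R\,\mathcal H_{2k}(G_t)/\|\mathcal H_{2k}(G_t)\|$, with $0/0=0$;
   - $\theta_{t+1}=\theta_t+\eta(z_t-\theta_t)$;
   - $g_{t+1}=g_t+D_q(\theta_{t+1},\theta_t)$;
   - $h_{t+1}=h_t+D_q(g_{t+1},g_t)$.
4. Set $\tilde\theta=\theta_T$ and halve $R$.

Output $\mathcal H_k(\tilde\theta)$. When $\gamma=0$, omit the $h_t$.

Both recursions have the SARAH form [16], which was combined with Frank–Wolfe in [17]. The first tracks $\nabla\mathcal F(\theta_t)$. The second takes the first as its input and tracks $Ag_t$.

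**Convergence Analysis.**

**Theorem 2.** Let Assumptions 1–3 hold with $s\ge Ck\kappa^2\log(2\kappa)$. In each case below, Algorithm 1 returns a $k$-sparse vector within $\varepsilon$ of $\theta^*$ with probability at least $1-\delta$.

(a) In the general case it uses $\tilde O(nk\kappa^2+k\kappa^3)$ queries.

(b) In the quadratic case with $\sqrt\kappa\le\lambda\le\kappa$, it uses $\tilde O(nk\lambda^2+\kappa^2d/\lambda^4+k\kappa^3)$ queries.

The arithmetic cost is $O(d)$ per query.

### 4.2 Screened GP-SZHT

When $\lambda<\sqrt\kappa$, the matrix $\gamma A$ can amplify the snapshot error. We therefore discard the candidates on which it is large.

At the start of each epoch, draw $p=\lceil Ck\ell\rceil$ uniform sign vectors $x_a$. Let $S$ be the matrix with rows $p^{-1/2}D_{Tq}(x_a,0)^\top$, and put
$$\mathcal Z'=\{z\in\mathcal Z:\ \|S(z-\tilde\theta)\|\le3\lambda^2R\}.$$
Abort if this set is empty. Otherwise run the epoch with any $\theta_0\in\mathcal Z'$ and with $z_t\in\arg\min_{z\in\mathcal Z'}\langle G_t,z\rangle$. This minimization needs no queries, but it takes one convex program for each support of size $2k$.

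**Theorem 3.** Under the assumptions of Theorem 2, consider the quadratic case with $1\le\lambda\le\sqrt\kappa$ and $d\ge k\kappa^3$. The screened algorithm has the same guarantee and uses $\tilde O(nk\lambda^2+k\kappa^2d/\lambda^4)$ queries.

**Corollary 1.** Under the assumptions of Theorem 2, let $n\ge\kappa^2$ and $d\ge k\kappa^3$. On quadratic instances, accuracy $\varepsilon$ is reached with
$$\tilde O\big(\min\{nk\kappa^2,(nk\kappa)^{2/3}d^{1/3}\}\big)\ \text{ queries if }d\ge nk\kappa,$$
$$\tilde O\big(nk+k^{1/3}(nk\kappa)^{2/3}d^{1/3}\big)\ \text{ queries if }d<nk\kappa.$$

## 5 Lower Bounds

In this section $k,\kappa\ge C$ and $d\ge Cs\kappa^2\log^2d$. Algorithms may be adaptive and randomized, query any point, and use unlimited computation.

**Theorem 4.** Let $n\ge\kappa^2$. An algorithm that solves all quadratic instances satisfying Assumptions 1–3 with at most $N$ queries has
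$$N\ge c\,\Big(nk+\min\{nk\kappa^2,(nk\kappa)^{2/3}d^{1/3}\}\Big).$$

The main step involves the same two terms as Theorem 2(b).

**Proposition 1.** Let $1\le\lambda\le\kappa/10$ and $n\ge(\kappa/(10\lambda))^2$. An algorithm that solves all quadratic instances satisfying Assumptions 1–3 with at most $N$ queries has $N\ge c\min\{nk\lambda^2,\ \kappa^2d/\lambda^4\}$.

**Remark 2 (The gain comes from the finite sum).** Take $n=1$ and $\lambda=\kappa/10$. For $d\ge k\kappa^4$, which (2) implies, Proposition 1 gives $\Omega(k\kappa^2)$. A method that only evaluates $\mathcal F$ therefore spends $\Omega(nk\kappa^2)$ component values, even on quadratics.

**Theorem 5.** For every $n\ge1$, an algorithm that solves all instances satisfying Assumptions 1–3 with at most $N$ queries has $N\ge c\min\{nk\kappa^2,e^{k/6}\}$.

**Remark 3.** Both lower bounds start by hiding the linear term through additive secret sharing. Theorem 5 then uses the leave-one-out comparison from adaptive sensing [18]. Gaussian matrices and truncated likelihood ratios were used for query lower bounds in [19]. The new difficulty in Proposition 1 is that the noise hiding $\theta^*$ is a random matrix applied to $\theta^*$ itself, and the algorithm can query that matrix. We show that it cannot cancel this noise without first locating a constant fraction of the support.

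## 6 Conclusion

For sparse ZO optimization, variance reduction does not separate $n$ from $\kappa$ in general. For quadratics it can, and the dimension then enters through a cube root. Under (2) and up to logarithms, fewer than $d$ function values suffice for quadratics exactly when $d$ exceeds $nk\kappa$.

We have not closed the factor $k^{1/3}$ for $n/\kappa^2<d<nk\kappa$, and the screened method is not polynomial-time. Our hard quadratics satisfy RSC but need not be convex, so the convex subclass may have a smaller complexity.

# Appendices

## A Addition for Section 2

**Lemma 1.** Consider successive calls of the estimators (4), with exact directional derivatives and with arguments that may depend on the past. Let $\tau\ge1$. Suppose that call $j$ uses $q_j\ge\tau$ directions. Suppose also that every vector it may probe, namely $\nabla\mathcal F(x)$ or $\nabla f_i(x)-\nabla f_i(y)$, has norm at most a deterministic number $B_j$. Then for each fixed $v$, with probability at least $1-2e^{-\tau}$, the sum $\xi$ of the errors satisfies
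$$|\langle v,\xi\rangle|\le C\|v\|\Big(\tau\sum_jB_j^2/q_j\Big)^{1/2}.$$

*Proof.* For a uniform sign vector $u$, the product $\langle y,u\rangle\langle v,u\rangle$ has sub-exponential norm at most $C\|y\|\|v\|$ [20, Lemma 2.7.7]. Thus $\langle v,\xi\rangle$ is a martingale in which call $j$ contributes $q_j$ increments, each of conditional sub-exponential norm at most $C\|v\|B_j/q_j$. Multiplying the conditional moment generating functions gives Bernstein's bound
$$C\|v\|\Big[\Big(\tau\sum_jB_j^2/q_j\Big)^{1/2}+\tau\max_jB_j/q_j\Big].$$
The second term is at most the first because $q_j\ge\tau$. ∎

If the bounds $B_j$ hold only on an event, the conclusion holds on that event except with probability $2e^{-\tau}$. To see this, replace by zero the error of any call whose bound fails. Whether it fails is determined before the call.

**Lemma 2.** For $u\in\{\pm1\}^d$ we have $|\partial_uf_i(x)-\langle\nabla f_i(x),u\rangle|\le\kappa\mu d^{3/2}$. On quadratic instances, $\|A_ie_j\|\le\kappa$ and $\|A_i\|\le\kappa\sqrt{2d/s}$.

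*Proof.* Changing one coordinate at a time gives $\|\nabla f_i(x)-\nabla f_i(y)\|\le\kappa\|x-y\|_1$, which implies the first claim. The second is RSS. For the third, split a vector into $\lceil d/s\rceil$ blocks of size at most $s$, and apply RSS and Cauchy–Schwarz. ∎

We also use two standard facts [20, Sections 4.2, 4.4 and 4.6].

- The unit sphere of a $D$-dimensional space has a $1/4$-net of size at most $9^D$. The norm of a linear or bilinear form is at most twice its maximum over such nets.
- If $X$ is a uniform $p\times d$ sign matrix and $p\ge C(D+\tau)$, then with probability at least $1-2e^{-\tau}$, every $y$ in a fixed $D$-dimensional subspace satisfies $\frac12\|y\|\le p^{-1/2}\|Xy\|\le\frac32\|y\|$.

## B Proof of Section 3

*Proof of Theorem 1.* Points of $\mathcal Z$ are $3k$-sparse, so $\theta_t$ is $3k(t+1)$-sparse. All differences below are therefore $s$-sparse. They have norm at most $4R$, which bounds the diameter of $\mathcal Z$.

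Along $s$-sparse directions, $\Phi$ is convex and $K$-smooth. In the quadratic case this holds because the penalty adds $\gamma\|Av\|^2\in[0,\gamma\kappa^2\|v\|^2]$ to the second derivative in direction $v$. Also $\nabla\Phi(\theta^*)=0$.

Let $\Delta_t=\Phi(\theta_t)-\Phi(\theta^*)$, so that $\Delta_0\le8KR^2$. The choice of $z_t$ and (5) give $\langle\nabla\Phi(\theta_t),z_t-\theta^*\rangle\le R^2/32$. Convexity gives $\langle\nabla\Phi(\theta_t),\theta^*-\theta_t\rangle\le-\Delta_t$. Hence
$$\Delta_{t+1}\le(1-\eta)\Delta_t+\frac{\eta R^2}{32}+8K\eta^2R^2=(1-\eta)\Delta_t+\frac{\eta R^2}{16}.$$
It follows that $\Delta_T\le8KR^2e^{-\eta T}+R^2/16\le R^2/8$. By RSC,
$$\|\theta_T-\theta^*\|^2+\gamma\|\nabla\mathcal F(\theta_T)\|^2\le R^2/4.$$
This gives both anchor inequalities when $\gamma=\lambda^{-2}$. When $\gamma=0$, the gradient inequality follows from RSS. ∎

## C Proof of GP-SZHT

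The point $0$ is a $\kappa$-anchor, and there are at most $\log_2(4\kappa/\varepsilon)$ epochs. By Theorem 1 and (3), it suffices to show that an epoch started at an $R$-anchor meets the hypotheses of Theorem 1 with probability at least $1-e^{-\ell}$. The constants $C$ in this appendix do not depend on $M$.

### C.1 Proof of Theorem 2

The point $z_t$ of Algorithm 1 minimizes $\langle G_t,\cdot\rangle$ over $\mathcal Z$, so we take $\mathcal Z'=\mathcal Z$. Put $\omega=R/\sqrt{Mk}$. For $z\in\mathcal Z$, the vector $z-\theta^*$ is $4k$-sparse, and so
$$\|z-\theta^*\|_1\le8\sqrt k\,R.\tag{6}$$

*The first recursion.* Write $g_t=\nabla\mathcal F(\theta_t)+\xi+\xi_t$, apart from finite-difference bias. Here $\xi$ is the error of the snapshot and $\xi_t$ is the accumulated error of the difference estimates.

We have $\|\nabla\mathcal F(\tilde\theta)\|\le\lambda R$, $\|\theta_0-\tilde\theta\|\le3R$, $\|\theta_{t+1}-\theta_t\|\le4\eta R$ and $T\eta\le C\ell$. Lemma 1 with $\tau=C\ell$ gives
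$$|\langle v,\xi\rangle|\le C\omega\|v\|,\qquad|\langle v,\xi_t\rangle|\le\frac{C\omega}{\sqrt T}\|v\|,\qquad|\langle v,\xi_{t+1}-\xi_t\rangle|\le C\eta\omega\|v\|.\tag{7}$$
For the middle bound we used
$$\sum_jB_j^2/q_j\le C\kappa^2R^2\,\frac{1+(T\eta)^2}{Tq}.$$
By a union bound, (7) holds for all $t$ and all $v=e_j$. In the quadratic case it also holds for all $v=Ae_j$ and $v=A_ie_j$.

*Part (a).* By Lemma 2, the bias of $g_t$ is at most $(2T+3)\kappa\mu d^{3/2}\le C\omega$ in each coordinate. So $\|G_t-\nabla\Phi(\theta_t)\|_\infty\le C\omega$. By (6), the left side of (5) is at most $CR^2/\sqrt M$, which is at most $R^2/32$ for large $M$.

*The second recursion.* In the quadratic case there is no bias. The $j$th coordinate of $A_i\xi$ is $\langle A_ie_j,\xi\rangle$. Lemma 2, (7) and $s\ge k\kappa^2$ therefore give
$$\|A_ig_0\|\le\|A_i\|\,\|A(\theta_0-\theta^*)\|+\|A_i(\xi+\xi_0)\|\le4\kappa^2R\sqrt{2d/s}+C\kappa\omega\sqrt d\le C\kappa R\sqrt{d/k}.$$
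In the same way, $\|A_i(g_{t+1}-g_t)\|\le C\eta\kappa R\sqrt{d/k}$. Let $\zeta_t=h_t-Ag_t$. Lemma 1 and a union bound give, for all $t$,
$$\gamma\|\zeta_t\|_\infty\le C\gamma\kappa R\sqrt{d/k}\;\frac{\ell^{3/2}}{\sqrt{Tq}}\le C\omega.$$

*Part (b).* We have
$$G_t-\nabla\Phi(\theta_t)=(I+\gamma A)\xi+(I+\gamma A)\xi_t+\gamma\zeta_t.$$
Since $(1+\gamma\kappa)^2\le2K\le T$, (7) gives $\|(I+\gamma A)\xi_t\|_\infty\le C\omega$. By (6), for every $\lambda\in[1,\kappa]$ and $z\in\mathcal Z$,
$$|\langle G_t-\nabla\Phi(\theta_t),z-\theta^*\rangle|\le|\langle\xi,(I+\gamma A)(z-\theta^*)\rangle|+CR^2/\sqrt M.\tag{8}$$
If $\lambda\ge\sqrt\kappa$, then $\gamma\kappa\le1$ and $\|(I+\gamma A)\xi\|_\infty\le C\omega$. The first term of (8) is then also at most $CR^2/\sqrt M$, and (5) follows.

An epoch costs $2nm+O(Tq)$ queries. In both parts $K\le2\kappa$, which gives the stated counts. ∎

### C.2 Proof of Theorem 3

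The derivation of (8) used only that $\theta_0$ and the $z_t$ lie in $\mathcal Z$ and are determined by the past. It remains to show that $\theta^*\in\mathcal Z'$ and to bound the first term of (8) on $\mathcal Z'$.

*The screen.* Write $S=p^{-1/2}(XA+\Xi)$, where $X$ has rows $x_a^\top$. Every $z-\tilde\theta$ with $z\in\mathcal Z$ lies in a subspace spanned by $\tilde\theta$ and $3k$ coordinate vectors. There are at most $d^{3k}$ such subspaces. By the embedding fact in Appendix A, every $v$ in any of them satisfies
$$\tfrac12\|Av\|\le p^{-1/2}\|XAv\|\le\tfrac32\|Av\|.$$

Hoeffding's inequality, applied to each coordinate, gives $\|A_ix_a\|\le C\kappa\sqrt{d\ell}$ for all $i$ and $a$. For a fixed unit vector $y\in\mathbb R^p$, linearity shows that $\Xi^\top y$ is the total error of the calls $D_{Tq}(y_ax_a,0)$. Apply Lemma 1 with $\tau=Ck\ell\le Tq$, and take nets for $y$ and for each subspace. This gives
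$$p^{-1/2}\|\Xi v\|\le C\kappa\sqrt{d\ell/(Tq)}\,\|v\|\le\lambda^2\|v\|$$
for large $M$. On these subspaces we therefore have
$$\tfrac12\|Av\|-\lambda^2\|v\|\le\|Sv\|\le\tfrac32\|Av\|+\lambda^2\|v\|.$$

The right inequality gives $\|S(\theta^*-\tilde\theta)\|\le\frac32\lambda R+\lambda^2R\le3\lambda^2R$, so $\theta^*\in\mathcal Z'$. For $z\in\mathcal Z'$, the left inequality and $\|z-\tilde\theta\|\le3R$ give $\|A(z-\tilde\theta)\|\le12\lambda^2R$. Hence $\|A(z-\theta^*)\|\le13\lambda^2R$, and
$$\|(I+\gamma A)(z-\theta^*)\|\le17R.$$

*The snapshot.* Apply Lemma 1 with $\tau=Ck\ell\le m$ to nets of the images under $I+\gamma A$ of all coordinate subspaces of dimension $4k$. For every $4k$-sparse $v$ we obtain
$$|\langle\xi,(I+\gamma A)v\rangle|\le C\lambda R\sqrt{k\ell/m}\;\|(I+\gamma A)v\|\le\frac{CR}{\sqrt M}\|(I+\gamma A)v\|.$$
Together with (8), this proves (5) on $\mathcal Z'$.

The screen costs $4pTq$ queries. For $\lambda\le\sqrt\kappa$ and $d\ge k\kappa^3$ we have $Kk\kappa^2\le2k\kappa^4/\lambda^2\le2\kappa^2d/\lambda^4$. So $Tq=\tilde O(\kappa^2d/\lambda^4)$, and the count follows. ∎

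### C.3 Proof of Corollary 1

The term $k\kappa^3$ is at most $nk\kappa$ and is always absorbed. If $d\ge nk\kappa^4$, use Theorem 2(a). If $nk\kappa\le d\le nk\kappa^4$, use Theorem 2(b) with $\lambda^6=\kappa^2d/(nk)\in[\kappa^3,\kappa^6]$.

If $d<nk\kappa$, put $\lambda_1=\max\{1,(\kappa^2d/n)^{1/6}\}$. The claimed bound is $\tilde O(nk\lambda_1^2)$. When $\lambda_1\le\sqrt\kappa$, it follows from Theorem 3. Otherwise Theorem 2(b) with $\lambda=\sqrt\kappa$ gives $\tilde O(nk\kappa)$, which is no larger. ∎

## D Proof of Section 5

### D.1 Hiding the linear term

A *reduced algorithm* may make $N$ *evaluations* $\phi_i(x)$ and $m=\lfloor100N/n\rfloor$ *measurements* $\langle u,b\rangle$, adaptively and in any order. It succeeds if its output is within $1/4$ of $\theta^*$.

**Lemma 3.** Let $(\phi_1,\dots,\phi_n,b,\theta^*)$ be random. Suppose that with probability at least $0.99$, the functions $\phi_i-\langle b,\cdot\rangle$ form an instance of the general class, or of the quadratic class, with solution $\theta^*$. If that class can be solved with $N$ queries, then some deterministic reduced algorithm succeeds with probability at least $0.6$.

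*Proof.* The case $n=1$ is immediate. Otherwise let $Z_1,\dots,Z_n$ be independent standard Gaussian vectors with average $\bar Z$. Put $b_i=b+\sigma(Z_i-\bar Z)$ and $f_i=\phi_i-\langle b_i,\cdot\rangle$. This changes neither $\mathcal F$ nor the RSS constants, so the given algorithm succeeds with probability at least $0.66$.

For each $i_0$, the vector $(Z_i-\bar Z)_{i\ne i_0}$ is a nondegenerate Gaussian. Choose $\sigma$ so large that, for every $i_0$, deleting the shift $b$ from $(b_i)_{i\ne i_0}$ changes their joint law with $(\phi,b,\theta^*)$ by at most $0.01$ in total variation.

Next choose an index $i_0$ that receives at most $N/n$ queries in expectation. It receives more than $m$ with probability at most $0.01$.

The reduced algorithm draws the unshifted $b_i$ for $i\ne i_0$ itself. It answers a query to $i_0$ with one evaluation and one measurement, using $b_{i_0}=nb-\sum_{i\ne i_0}b_i$. It stops if it would need more than $m$ measurements. Its success probability is at least $0.64$. Fixing its randomness completes the proof. ∎

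### D.2 Proof of Proposition 1

Let $\rho$ be a small absolute constant, and suppose that
$$N\le\rho^4\min\{nk\lambda^2,\ \kappa^2d/\lambda^4\}.$$

**The instance.** Let $r=\lfloor(\kappa/(10\lambda))^2\rfloor$, so that $\kappa^2/(200\lambda^2)\le r\le n$. Then
$$m\le100\rho^4k\lambda^2,\qquad N/r+m\le C\rho^4d/\lambda^2,\qquad N+m\le d^2.\tag{9}$$

Let $W_1,\dots,W_r$ be independent symmetric matrices with independent $N(0,1)$ entries on and above the diagonal. Put $W=r^{-1/2}\sum_aW_a$. Split $[n]$ into $r$ groups of sizes $n_a\ge n/(2r)$. For $i$ in group $a$, set
$$A_i=2I+\frac{n}{n_a\sqrt r}\cdot\frac{\lambda}{\sqrt d}\,W_a,\qquad\text{so that}\qquad A=2I+\frac\lambda{\sqrt d}W.$$
Independently choose uniformly random distinct indices $j_1,\dots,j_k$, and put
$$\theta^*=k^{-1/2}\sum_le_{j_l},\qquad\phi_i(x)=\tfrac12x^\top A_ix,\qquad b=A\theta^*.$$

Gaussian norm bounds and a union bound give the following with probability at least $0.99$. Every $W_a$ has norm at most $3\sqrt d$, and every $s\times s$ principal submatrix of $W$ has norm at most $C\sqrt{s\log d}\le\sqrt d/\lambda$. On this event RSC holds and $\|A_i\|\le2+6\lambda\sqrt r\le\kappa$.

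By Lemma 3, it suffices to show that a deterministic reduced algorithm succeeds with probability at most $0.1$. We work with the unconditioned Gaussian law.

**Step 1: what the evaluations reveal.** Collect the independent entries of all $W_a$ in a standard Gaussian vector $X$. Define linear maps by $L_vX=Wv$, and write $L_j=L_{e_j}$. Computing the covariance of $Wv$ gives
$$L_vL_v^\top=\|v\|^2I+vv^\top-\operatorname{diag}(v_1^2,\dots,v_d^2).\tag{10}$$
Thus $L_jL_j^\top=I$ and $\|L_v\|\le\sqrt2\|v\|$. For every unit vector $o$ in the space of $X$,
$$\sum_j\|L_jo\|^2\le2,\qquad\text{and}\qquad\sum_j\|L_jo\|^2\le2/r\ \text{ if $o$ involves only one }W_a.\tag{11}$$

Each evaluation is equivalent to a linear functional of one $W_a$. Let $\Gamma_t$ be the orthogonal projector onto the span of these functionals among the first $t$ steps. Define symmetric matrices $Q_t$ and $P_t$ by
$$v^\top Q_tv=\|L_v\Gamma_t\|_F^2,\qquad P_t=Q_t(I+Q_t)^{-1}.$$
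They are determined before step $t$ is answered. The $Q_t$ increase, so $0=P_0\preceq P_1\preceq\dots\preceq I$. By (11), $\operatorname{tr}P_t\le\operatorname{tr}Q_t\le2N/r$.

We need two further properties. First, $v^\top P_tv=\min_{x+y=v}(\|x\|^2+y^\top Q_ty)$. Every such splitting has $\|L_v\Gamma_t\|\le\sqrt2\|x\|+(y^\top Q_ty)^{1/2}$. Therefore
$$\|L_v\Gamma_t\|^2\le3\,v^\top P_tv.\tag{12}$$

Second, for $\|v\|\le1$,
$$\sum_j\max_t\,(P_tv)_j^2\le C\log^2d.\tag{13}$$
This is the Rademacher–Menshov argument. The increments $\Delta$ of $P_t$ over the dyadic intervals of one length satisfy $\sum\|\Delta v\|^2\le\sum v^\top\Delta v\le1$. There are $O(\log d)$ lengths, and each $P_t$ is a sum of at most one increment of each length. Cauchy–Schwarz gives (13).

**Step 2: one coordinate stays hidden while the noise persists.** Fix $l$ and condition on all indices except $j=j_l$. Put $v=\theta^*-k^{-1/2}e_j$. Then $v$ is fixed, and $j$ is uniform on at least $d/2$ values.

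Let $\tau_l$ be the first $t$ with $v^\top P_tv>1/8$, or $\infty$ if there is none. The *stopped run* halts when step $\tau_l$ has been asked but not answered.

We can write
$$b=2v+\frac\lambda{\sqrt d}\Big(L_vX+\frac w{\sqrt k}\Big),\qquad w=L_jX+\frac{2\sqrt d}{\lambda}e_j.$$
Every answer is thus equivalent to a linear functional of $Y=(X,w)$ whose coefficients do not involve $j$. Let $UY=w$, and extend $L_j$ and $\Gamma_t$ by zero on the $w$ coordinates. Given $j$, the vector $Y$ is Gaussian with mean $\nu_j$ and covariance $I+\Sigma_j$, where
$$\nu_j=\frac{2\sqrt d}\lambda U^\top e_j,\qquad\Sigma_j=U^\top L_j+L_j^\top U.$$
Let $\mathbb P_j$ be the resulting law of the stopped run. Let $\mathbb P_0$ be its law when $Y$ is standard Gaussian. We claim that
$$\mathbb E_j\,\mathrm{TV}(\mathbb P_j,\mathbb P_0)\le C\rho,\tag{14}$$
where $\mathbb E_j$ averages over $j$.

Let $\Pi$ project onto the span of all answered functionals, and let $\Gamma$ project onto the span of the answered evaluations. The projector $\Pi-\Gamma$ has rank at most $m$. Its range consists of vectors of the form
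$$\big((I-\Gamma)L_v^\top u,\ u/\sqrt k\big).$$
By (10), (12) and the stopping rule,
$$\|(I-\Gamma)L_v^\top u\|^2\ge(1-2/k-3/8)\|u\|^2\ge\|u\|^2/2.$$
So a unit vector in this range has squared norm at most $2/k$ on the $w$ coordinates. Together with (11), this gives the deterministic bounds
$$\|U\Pi\|_F^2\le2m/k,\qquad\sum_j\|L_j\Pi\|_F^2\le2N/r+2m.\tag{15}$$

Put $y=\Pi Y$, and orthonormalize the functionals in the order in which they are asked. Under $\mathbb P_0$, each new normalized answer is conditionally $N(0,1)$. Hence $\mathbb E\|By\|^2=\mathbb E\|B\Pi\|_F^2$ for every fixed linear map $B$. Define
$$\alpha^2=\|U\Pi\|_F^2+\|Uy\|^2,\qquad\beta^2=\|L_j\Pi\|_F^2+\|L_jy\|^2,\qquad\bar\nu=\Pi\nu_j.$$
Draw the run from $\mathbb P_0$ and draw $j$ independently. Then (9) and (15) give
$$\mathbb E\alpha^2\le C\rho^4\lambda^2,\qquad\mathbb E\beta^2\le\frac{C\rho^4}{\lambda^2},\qquad\mathbb E\big[\|\bar\nu\|^2+\langle y,\bar\nu\rangle^2\big]\le\frac8{\lambda^2}\mathbb E\alpha^2\le C\rho^4.$$
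By Markov's inequality, except with probability $C\rho^2$,
$$\alpha\le\rho\lambda,\qquad\beta\le\rho/\lambda,\qquad\|\bar\nu\|\le\rho,\qquad|\langle y,\bar\nu\rangle|\le\rho.\tag{16}$$

Let $\bar\Sigma=\Pi\Sigma_j\Pi$. Each of the following is at most $2\alpha\beta$, and hence at most $2\rho^2$ on (16):

- the nuclear norm of $\bar\Sigma$, which is at most $2\|U\Pi\|_F\|L_j\Pi\|_F$;
- $|y^\top\bar\Sigma y|=2|\langle Uy,L_jy\rangle|$;
- $\|\bar\Sigma y\|$, which is at most $\|U\Pi\|\,\|L_jy\|+\|L_j\Pi\|\,\|Uy\|$.

In particular $I+\bar\Sigma\succ0$ on (16). Each functional is determined by the earlier answers. The density of the answers is therefore the same product of conditional densities as if the functionals had been fixed in advance. So on (16),
$$\log\frac{d\mathbb P_j}{d\mathbb P_0}=-\tfrac12\log\det(I+\bar\Sigma)-\tfrac12(y-\bar\nu)^\top(I+\bar\Sigma)^{-1}(y-\bar\nu)+\tfrac12\|y\|^2.$$
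Substitute $(I+\bar\Sigma)^{-1}=I-\bar\Sigma+\bar\Sigma(I+\bar\Sigma)^{-1}\bar\Sigma$. The terms $\|y\|^2$ cancel, and the bounds above make every remaining term $O(\rho)$. Thus the likelihood ratio is at least $1-C\rho$ outside an event of probability $C\rho^2$. This proves (14).

**Step 3: the noise persists.** Call $l$ *exposed* if either of the following holds:

- $|(P_t\theta^*)_{j_l}|>1/(100\sqrt k)$ for some $t\le\tau_l$;
- $\tau_l=\infty$ and $j_l\in\operatorname{supp}\mathcal H_k(\hat\theta)$, where $\hat\theta$ is the output.

This event is determined by $v$, $j$ and the stopped run. Note that $(P_t\theta^*)_j=(P_tv)_j+(P_t)_{jj}/\sqrt k$. For a fixed stopped run, (13) and the trace bound show that at most $Ck\log^2d+400N/r+k$ values of $j$ cause exposure. By (14) and (9), under the true law,
$$\Pr(l\text{ is exposed})\le C\rho+Ck\log^2d/d\le10^{-4},$$
provided that $\rho$ is small and the constant in the hypothesis on $d$ is large. With probability at least $0.9$, at most $k/1000$ indices are therefore exposed. We show that the algorithm fails on this event.

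Suppose there is a first $t$ with $\theta^{*\top}P_t\theta^*>1/16$. At each earlier time $t'$, every leave-one-out vector $v$ satisfies
$$(v^\top P_{t'}v)^{1/2}\le\tfrac14+k^{-1/2}\le8^{-1/2},$$
since $k\ge100$. So $t\le\tau_l$ for every $l$. Applying Cauchy–Schwarz to the exposed indices gives
$$\theta^{*\top}P_t\theta^*=k^{-1/2}\sum_l(P_t\theta^*)_{j_l}\le\frac1{100}+\frac{\|P_t\theta^*\|}{\sqrt{1000}}<\frac1{16},$$
a contradiction.

Hence no such $t$ exists, and the same triangle inequality shows that every $\tau_l$ is infinite. So $\operatorname{supp}\mathcal H_k(\hat\theta)$ contains at most $k/1000$ of the $j_l$. Success would give $\|\mathcal H_k(\hat\theta)-\theta^*\|\le1/2$ by (3), which requires at least $3k/4$ of them. The algorithm therefore fails with probability at least $0.9$. ∎

### D.3 Proof of Theorem 4

We first show that $N>nk/200$. Let $\phi_i(x)=\frac12\|x\|^2$, and let $b=\theta^*$ have law $N(0,I_k/(2k))$ on the first $k$ coordinates. For large $k$, $\|\theta^*\|\le1$ with probability at least $0.99$.

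If $N\le nk/200$, then $m\le k/2$. Given the measurements, $\theta^*$ is still Gaussian with variance $1/(2k)$ in at least $k/2$ orthogonal directions. A ball of radius $1/4$ has conditional probability at most $\Pr(\chi^2_{\lceil k/2\rceil}\le k/8)<0.6$. This contradicts Lemma 3.

Now let $\lambda_*^6=\kappa^2d/(nk)$, so that
$$nk\lambda_*^2=\kappa^2d/\lambda_*^4=(nk\kappa)^{2/3}d^{1/3}.$$
If $\lambda_*<1$, the bound just proved suffices. Otherwise apply Proposition 1 with $\lambda=\min\{\lambda_*,\kappa/10\}$. It gives $N\ge c\,nk\min\{\lambda_*^2,\kappa^2\}$, which is the claim. ∎

### D.4 Proof of Theorem 5

**The instance.** The function $\psi(y)=(1-16\|y\|^2)_+^3$ is twice continuously differentiable. Let $C_1$ be an absolute bound on the norms of its gradient and Hessian. Put $c_0=1/(3C_1+1)$ and $\lambda=\kappa/(4C_1+4)$.

Let $\theta^*=k^{-1/2}\sum_l\sigma_le_{j_l}$, with uniformly random distinct indices $J=(j_l)$ and independent uniform signs $\sigma_l$. Independently draw $a\sim N(0,\lambda^2I/d)$. Set $b=2\theta^*+a$ and, for all $i$,
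$$\phi_i(x)=\|x\|^2+c_0\,\psi(x-\theta^*)\,\sin\frac{\langle a,x-\theta^*\rangle}{c_0}.$$
Then $\nabla\phi_i(\theta^*)=b$. Writing $\varphi$ for the argument of the sine, the Hessian is $2I+H$, where
$$H=c_0\sin\varphi\;\nabla^2\psi+\cos\varphi\,(a\nabla\psi^\top+\nabla\psi\,a^\top)-c_0^{-1}\psi\sin\varphi\;aa^\top.$$

With probability at least $0.99$ we have $\|a\|\le2\lambda$ and $\sqrt s\|a\|_\infty\le c_0$. Every $s$-sparse unit vector $v$ then has $|\langle a,v\rangle|\le c_0$. At every point,
$$|v^\top Hv|\le c_0(3C_1+1)=1,\qquad\|(2I+H)v\|\le3+2\lambda(C_1+1)\le\kappa.$$
So Assumptions 1–3 hold, and Lemma 3 applies.

**The evaluations do not help.** Consider the *ideal run*, in which every evaluation is answered by $\|x\|^2$. It agrees with the true run until a point within $1/4$ of $\theta^*$ is evaluated. Success therefore implies that one of the at most $N+1$ evaluated or output points of the ideal run is within $1/4$ of $\theta^*$. Such a point gets at most $k/16$ of the signs $\sigma_l$ wrong.

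**The measurements reveal few signs.** Fix $l$ and condition on the other indices and signs. Compare the ideal run with the run in which the $l$th term of $\theta^*$ is deleted. Let $\Pi$ project onto the directions measured in the latter run. By the chain rule, the Kullback–Leibler divergence of the latter law from the former is
$$\frac{2d}{k\lambda^2}\,\mathbb E\|\Pi e_{j_l}\|^2,$$
where the expectation is under the deleted law. That law does not depend on $j_l$, so the average over $j_l$ is at most $4m/(k\lambda^2)$.

By Pinsker's inequality, flipping $\sigma_l$ changes the law of the ideal run by at most $2\rho$ in average total variation, where now $\rho=\sqrt{2m/(k\lambda^2)}$. The information that an observation carries about a fair bit is at most the total variation between its two conditional laws. Since the signs are independent,
$$I(\sigma;\text{run}\mid J)\le\sum_lI(\sigma_l;\text{run}\mid J,\sigma_{-l})\le2\rho k.$$

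Suppose that $N+1\le e^{k/6}$. If the run were independent of $\sigma$ given $J$, Hoeffding's inequality would bound the probability that one of its points has at most $k/16$ wrong signs by $(N+1)e^{-k/3}\le e^{-k/6}$. Fano's inequality therefore bounds the success probability by
$$\frac{2\rho k+\log2}{k/6}\le12\rho+\frac6k.$$
This is below $0.6$ when $N\le c\,nk\kappa^2$ and $k\ge C$, contradicting Lemma 3. ∎
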